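# Holes under Interrogation: Homology and Flows for Privacy against Informed Observers

Claude

*Autonomous unpublished manuscript*

## Abstract

Erdmann showed that a $k$-dimensional hole in a relation lets an individual release about $k$ informative attributes before being identified. That guarantee concerns an observer who draws only logical inferences. We ask what remains when the observer knows the release protocol and also steers the releases.

Our main theorem concerns a simplicial complex on $n$ attributes with homology in dimension $k$. Every bounded-error randomized decision tree for membership in the complex must, on some input, receive $\Omega(k^{2/3}/\log^{4/3}n)$ *positive* answers in expectation. Negative answers are free, and no symmetry is assumed. The proof turns the tree into a flow that shrinks high-dimensional volumes while preserving homology.

Two privacy guarantees follow. First, suppose all individuals are uniquely identifiable and the Dowker complex has such a hole. For a suitable prior and public protocol, an observer who accuses one suspect at a time needs that many accusations, even though each wrong accusation is refuted with a true attribute. Second, a hole in the link of a uniquely identifiable individual gives the same delay when she chooses a secret random identifying set and the observer chooses the order of release.

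Neither delay is linear in $k$ in general: we give examples with delays $O(k^{0.97})$ and $O(k^{0.754})$, respectively. The exact exponents remain open.

## 1 Introduction

An individual who releases information by a known rule reveals more than the information itself. An observer may also learn from what she omits and from how she responds to questions. This report asks whether topological privacy guarantees survive such an observer.

Several earlier developments bear on the question:

- **Holes as privacy.** Erdmann [8] proved that homology in dimension $k$ yields at least $(k+2)!$ long chains in the Galois lattice of a relation. These chains are ways to defer identification. He cautioned that an adversary who knows the release protocol may infer more, suggested choosing among the chains at random, and proposed flows as a tool for preserving privacy.

- **Evasiveness.** Kahn, Saks, and Sturtevant [12] and Forman [10] used topology to bound *deterministic* decision trees. By Forman's theorem, homology in dimension $k$ forces at least $k+1$ positive answers on some input. That input depends on the tree, so an individual cannot adopt it in advance.

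- **Randomized trees.** Coins can save a polynomial factor [18, 17]. O'Donnell, Saks, Schramm, and Servedio [15] proved that nonconstant monotone functions with transitive symmetry need $\Omega(n^{2/3})$ queries. Without symmetry, polynomial degree $D$ forces $\Omega(D^{1/2})$ queries [1], which Kothari [14] improved to $\Omega(D^{1/1.943})$. These bounds count all queries. For trees with conjunctive queries, which are closer to our model, there is a cubic derandomization up to logarithmic factors [4].

- **Equivalence queries.** Accusing suspects is a one-sided version of Angluin's learning model [2]. The standard lower bounds there use mistake trees and minimal inconsistent samples [3, 11]. For a $k$-dimensional hole they give order $\sqrt{k}$, as Lemma 3 records. Yang [20] introduced homological invariants of concept classes.

For privacy, the quantity to count is the number of attributes *released*. We prove a lower bound of order $k^{2/3}/\log^{4/3}n$ on that number. This exceeds the square-root bound by a polynomial factor whenever $\log n=k^{o(1)}$. We know of no earlier bound of this kind beyond the square root.

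The proof uses the inequalities of [15, 16], but it cannot follow their method of exhibiting one hard product distribution. Section 4.3 shows that such a distribution need not exist. We instead adapt a technique for bounding the dimension of attractors [6, 19].

## 2 Outline

**Main Narrative:**

- **3:** Toy examples, assumptions, and two elementary guarantees.
- **4:** The main theorem, its two privacy corollaries, and the idea of the flow.
- **5:** Relations whose holes give a sublinear delay.
- **6:** Open questions.

**Appendices:**

- **A:** Facts about decision trees under product distributions.
- **B:** Proof of the main theorem.
- **C:** Proofs of the corollaries.
- **D:** Proofs of the elementary guarantees.
- **E:** Construction of the examples.

## 3 Privacy: Releases and Informed Observers

We use the notation of [8]. Let $R$ be a relation between nonempty finite sets $X$ of individuals and $Y$ of attributes.

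| Symbol | Meaning |
|---|---|
| $Y_x$ | the attributes of individual $x$ |
| $\psi_R(\gamma)$ | the individuals having every attribute in $\gamma$ |
| $\Phi_R$ | the Dowker complex of attribute sets $\gamma$ with $\psi_R(\gamma)\neq\emptyset$ |
| $\Psi_R$ | the Dowker complex of sets of individuals with a common attribute |
| $m(\Gamma)$ | the largest size of a minimal nonface of a complex $\Gamma$ |

A set $\gamma$ *identifies* $x$ if $\psi_R(\gamma)=\{x\}$. The individual $x$ is *uniquely identifiable* if $Y_x$ identifies her. A set $\gamma$ *implies* attribute $y$ if everyone in $\psi_R(\gamma)$ has $y$. A sequence of attributes is *informative* if no term is implied by the preceding terms.

A complex $\Gamma$ has a *$k$-dimensional hole* if $\widetilde H_k(\Gamma;\mathbb Z)\ne0$. Throughout, $k\ge0$, and $C$ denotes an absolute constant that may change from one statement to the next.

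### 3.1 Toy Examples: A Bubble and Some Bits

In the *bubble relation* there are $k+2$ individuals and $k+2$ attributes, and $x_i$ lacks only $y_i$. In the *bit relation* the individuals are the strings of $k+1$ bits, with one attribute for each value of each bit. Both relations have $\Phi_R\simeq\mathbb S^k$.

Suppose everyone in the bubble releases attributes in increasing order. Logically, no one is identified before $k+1$ releases. Yet only $x_1$ begins with $y_2$, so an observer who knows the rule recognizes her at once.

**Assumption of Fixed Identity:** The *subject* is drawn once from a prior on $X$. She releases only attributes that she has.

**Assumption of a Public Protocol:** A *protocol* consists of the prior and a randomized release rule. The observer knows both and has unlimited computing power. He does not see the subject's random choices.

**Comment:** Our protocols choose the prior. A hole may involve only part of a population, so it cannot protect an arbitrary prior.

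### 3.2 An Observer Who Listens

If the observer cannot influence the releases, then randomization repairs the leak.

**Lemma 1 (Listening).** *Suppose $\Phi_R$ has a $k$-dimensional hole. There is a protocol that releases an informative sequence of $k+1$ attributes such that, after $j$ releases, every individual has posterior probability at most $1/(k+2-j)$.*

The bubble shows that this bound is optimal for every $j$. See Appendix D for a proof.

### 3.3 An Observer Who Accuses

**Definition 2 (Interrogation).** Suppose every individual is uniquely identifiable. In each round of an *interrogation*, the observer accuses some $v\in X$. If $v$ is the subject $x$, then she is *caught*. Otherwise she must release an attribute in $Y_x\setminus Y_v$.

Whenever the accused has all the attributes released so far, the new release is informative.

On the bubble, an observer can accuse the individuals in random order. On the bits, he can begin with a random string and correct one bit per round. Both methods take $(k+3)/2$ accusations on average. The standard arguments for these two situations combine as follows (see Appendix D).

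**Lemma 3 (Square-Root Delay).** *Suppose every individual is uniquely identifiable and $\Phi_R$ has a $k$-dimensional hole. Then some protocol forces every observer to make at least $\sqrt{(k+1)/2}$ accusations in expectation.*

## 4 Holes Are Lower Bounds for Releases

### 4.1 Release Complexity

Let $A\subseteq Y$ be a secret set. An observer *requests* attributes one at a time. A request for $y$ produces a *release* if $y\in A$ and a *refusal* otherwise. An adaptive randomized strategy for making requests is a randomized decision tree.

**Definition 4 (Release Complexity).** Let $\Gamma$ be a simplicial complex on $Y$. Its *release complexity* $\operatorname{rel}(\Gamma)$ is the least $T$ for which some randomized decision tree, on every $A\subseteq Y$, decides whether $A\in\Gamma$ with error at most $1/3$ and receives at most $T$ releases in expectation.

Refusals cost nothing. For instance, the observer can test whether $A$ meets any given set at the price of at most one release.

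**Theorem 5 (Holes Force Releases).** *Suppose $\Gamma$ is a simplicial complex on $n$ attributes with a $k$-dimensional hole. Let $T=\operatorname{rel}(\Gamma)$. Then*

$$k+1\;\le\;C\,T\,\min\{\sqrt T,\;m(\Gamma)\}\,\log^2 n .$$

*In particular, $\operatorname{rel}(\Gamma)\ge (k+1)^{2/3}/(C\log^{4/3}n)$.*

The proof appears in Appendix B.

### 4.2 Privacy Implications

Proofs of the following corollaries appear in Appendix C.

**Corollary 6 (Holes Prolong Interrogation).** *Suppose every individual is uniquely identifiable and $\Phi_R$ has a $k$-dimensional hole. Let $n=|Y|$. There is a protocol such that, for every observer and every $t\ge1$,*

$$\Pr(\text{the subject is caught within $t$ accusations})\;\le\;\frac{C\,t\,\log^{4/3}n}{(k+1)^{2/3}}.$$

The second corollary concerns one individual. In [8], she defers recognition by choosing the order of her releases. Here she chooses only which attributes are available, and the observer chooses the order.

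**Corollary 7 (Holes Defer Recognition in Any Order).** *Suppose $x$ is uniquely identifiable and $\operatorname{Lk}(\Psi_R,x)$ has a $k$-dimensional hole. Let $n=|Y_x|$. There is a distribution on sets $A\subseteq Y_x$, each identifying $x$, such that for every requesting observer and every $t\ge1$,*

$$\Pr(\text{the releases identify $x$ by the time of the $t$-th release})\;\le\;\frac{C\,t\,\log^{4/3}n}{(k+1)^{2/3}}.$$

**Interpretation:** In Corollary 7 the observer may already know who $x$ is. What he cannot quickly obtain is a set of released attributes that singles her out.

### 4.3 An Observer Defines a Flow

**Bits Revisited.** Consider any product distribution on the attributes of the bit relation. An observer who knows it can process the bits in order. He requests the less likely value of each bit, and requests the other value only if the first is released. He stops if both are released.

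This procedure always decides membership correctly. Let $p_i$ be the smaller probability at bit $i$, and let $r_i$ be the probability of reaching that bit. Then $\sum r_ip_i^2\le1$, so the expected number of releases is at most

$$2\sum_i r_ip_i\;\le\;2\sqrt{k+1}.$$

Thus no single product distribution can establish Theorem 5.

**The Flow.** We instead move through the space of all product distributions. Given a tree, we raise the probabilities of attributes that it seldom requests and lower those of attributes that it often requests. This flow has two properties:

1. The probability that $A\notin\Gamma$ cannot rise past $1/2$. The flow therefore transports the cycles of $\Gamma$ without changing their homology classes.
2. A tree with few releases responds strongly to its input distribution in only a few directions. The flow therefore shrinks volumes of high dimension.

A nontrivial cycle cannot be shrunk to arbitrarily small volume, so its dimension must be low.

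## 5 Holes Worth Less than Their Dimension

The toy examples suggest that a hole might always be worth a constant fraction of its dimension. That is false in both settings, even when $n=O(k)$.

**Theorem 8 (Sublinear Delay).** *Each of the following holds for infinitely many $k$.*

*(a) There is a relation with at most $2(k+1)$ attributes, all individuals uniquely identifiable, and $\Phi_R\simeq\mathbb S^k$, for which one observer defeats every protocol. He catches the subject within $2(k+1)^{0.97}$ accusations, with probability at least $19/20$.*

*(b) There is a relation containing a uniquely identifiable $x$, with $O(k)$ attributes and $\operatorname{Lk}(\Psi_R,x)\simeq\mathbb S^k$, for which one observer defeats every identifying set $A$. He obtains an identifying subset after $O(k^{0.754})$ releases in expectation.*

Part (b) is the AND–OR tree of [18, 17] in relational language. Part (a) adapts that idea to an observer who cannot choose which attribute is released. See Appendix E.

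## 6 Future Thoughts

1. For polynomially many attributes, the worst-case exponent lies between $2/3$ and $0.97$ for accusations, and between $2/3$ and $0.754$ for requests. We have not determined either exponent.
2. Lemma 3 does not depend on $n$. Can the logarithm be removed from Corollary 6?
3. The protocols in the corollaries come from the minimax theorem. Can they be sampled efficiently, given a homology generator?

## Appendix A. Basic Tools

In Appendices A and B, write $Y=\{1,\dots,n\}$ and fix a complex $\Gamma$ with a hole. Then $\emptyset\in\Gamma$, $Y\notin\Gamma$, and $n\ge2$. Let $f(A)=1$ if $A\notin\Gamma$, and $f(A)=0$ otherwise. Fix a randomized tree for $f$ attaining $T=\operatorname{rel}(\Gamma)$. We may assume that it never repeats a request.

For $\theta\in\mathbb R^n$, put $p_i=1/(1+e^{-\theta_i})$. Let $A$ contain each $i$ independently with probability $p_i$. Define the smooth functions

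$$F(\theta)=\Pr(A\notin\Gamma),\qquad \delta_i(\theta)=\Pr(\text{the tree requests } i).$$

Write $\partial_i=\partial/\partial\theta_i$. For $a\in\mathbb R^n$, put

$$D_a=\sum_ja_j\partial_j,\qquad \|a\|_\theta^2=\sum_j\delta_jp_ja_j^2 .$$

**Lemma 9 (Sensitivity).** *We have $\sum_j\delta_jp_j\le T$. If $Z$ is a function of the tree's coins and the answers it receives, then*

$$|D_a\,\mathbb EZ|\le(\mathbb EZ^2)^{1/2}\,\|a\|_\theta .$$

*In particular, $|D_a\delta_i|\le\sqrt{\delta_i}\,\|a\|_\theta$.*

*Proof.* Whether $j$ is requested is independent of whether $j\in A$. So $\sum_j\delta_jp_j$ is the expected number of releases.

For fixed coins, the probability of a leaf is a product of factors $p_j$ and $1-p_j$. Its logarithmic derivative in direction $a$ is

$$S=\sum_{j\text{ requested}}a_j\,(\mathbf 1_{j\in A}-p_j).$$

Hence $D_a\mathbb EZ=\mathbb E[ZS]$. Taken in order of request, the summands are martingale differences. Therefore

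$$\mathbb ES^2=\sum_ja_j^2\delta_jp_j(1-p_j)\le\|a\|_\theta^2 .$$

Apply the Cauchy–Schwarz inequality. For the last claim, let $Z$ indicate that $i$ is requested. ∎

This is the calculation behind the inequality of O'Donnell and Servedio [16]. We also use the following published inequality.

**Fact ([15], inequality (6)).** *Suppose a deterministic decision tree computes a function $g$ with values in $[-1,1]$ and queries coordinate $i$ with probability $\delta_i$ under a product distribution. Then, for every real function $f$,*

$$|\operatorname{Cov}(g,f)|\le\sum_i\delta_i\,\mathbb E\,|f(A)-f(A^{(i)})|,$$

*where $A^{(i)}$ is $A$ with coordinate $i$ resampled.*

Let $J=\sup_\theta\sum_i\partial_iF(\theta)$.

**Lemma 10 (Influences).** *For every $\theta$:*

*(i) $0\le\partial_iF\le p_i$;*

*(ii) $\sum_i\delta_i\,\partial_iF\ge F(1-F)/3$;*

*(iii) $0<J\le\min\{m(\Gamma),\,C\sqrt T\}$.*

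*Proof.* Call $i$ *pivotal* if $A\cup\{i\}\notin\Gamma$ and $A\setminus\{i\}\in\Gamma$. Since $f$ is monotone,

$$\partial_iF=p_i(1-p_i)\Pr(i\text{ is pivotal})=\tfrac12\,\mathbb E\,|f(A)-f(A^{(i)})|.$$

This gives (i). It also gives $J>0$, because $f$ is not constant.

Let $Z\in\{0,1\}$ be the output of the tree. Apply the Fact to $2Z-1$ for each choice of coins, and average. We obtain

$$\sum_i\delta_i\partial_iF\ge\operatorname{Cov}(Z,f)=F(1-F)\big(\mathbb E[Z\mid f=1]-\mathbb E[Z\mid f=0]\big)\ge\frac{F(1-F)}3 .$$

This proves (ii).

For (iii), note that $\partial_iF\le\Pr(i\in A\text{ and }i\text{ is pivotal})$. If $A$ has a pivotal member, then $A$ is a nonface, and that member lies in every minimal nonface contained in $A$. Hence $J\le m(\Gamma)$.

Finally, let $Z_r$ be the majority vote of the first $r$ independent runs of the tree on $A$. Break ties toward $0$, and set $Z_0=0$. Hoeffding's inequality gives $\Pr(Z_r\ne f(A)\mid A)\le e^{-r/18}$. Apply Lemma 9 to the tree that performs $r$ runs, with $a=\mathbf 1=(1,\dots,1)$:

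$$|D_{\mathbf 1}\mathbb E(Z_r-Z_{r-1})|\le\big(2e^{-(r-1)/18}\big)^{1/2}\sqrt{rT}.$$

There are finitely many sets $A$, so $D_{\mathbf 1}\mathbb EZ_r\to D_{\mathbf 1}F$. Summing over $r$ gives $D_{\mathbf 1}F\le C\sqrt T$. ∎

## Appendix B. Shrinking Cycles

### B.1 The Flow

Set

$$L=2\ln(24n),\qquad \varepsilon=\frac1{eL},\qquad \mu=150J,\qquad b(z)=1-e^{-1-z/L}.$$

On $[-L,\infty)$ the function $b$ is increasing and takes values in $[0,1)$. Moreover, $b(-L)=0$, $b(z)\ge1/3$ for $z\ge-L/2$, and $b'(z)\ge\varepsilon$ for $z\le0$.

Let $g_s$ be the flow of the differential equation

$$\dot\theta_i\;=\;2-\big(1+\mu\,\delta_i(\theta)\big)\,b(\theta_i),\qquad i=1,\dots,n. \tag{1}$$

Let $U=\{\theta\in[-L,\infty)^n : F(\theta)\le1/2\}$.

**Lemma 11 (Invariance).** *A trajectory starting in $U$ exists for all positive times and remains in $U$. Along it, $\dot\theta_i\ge-\mu$.*

*Proof.* When $\theta_i=-L$, we have $\dot\theta_i=2$. So $[-L,\infty)^n$ is forward invariant. On that set $-\mu\le\dot\theta_i\le2$, which gives existence for all positive times.

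Suppose $F(\theta)=1/2$. By Lemma 10(ii), $\sum_i\delta_i\partial_iF\ge1/12$. By Lemma 10(i), the coordinates with $\theta_i<-L/2$ contribute at most $ne^{-L/2}=1/24$ to this sum. All other coordinates have $b(\theta_i)\ge1/3$. Consequently,

$$\dot F\;\le\;2J-\mu\sum_i\delta_i\,b(\theta_i)\,\partial_iF\;\le\;2J-\frac{\mu}{72}\;<\;0 .$$

So the trajectory cannot leave $U$. ∎

### B.2 Volume Contraction

We measure volume in a way suited to the maximum norm. For an $n\times d$ matrix $V$ of rank $d$, define

$$\operatorname{vol}V=\max\Big\{\det\big(V^{\mathsf T}\operatorname{diag}(w)\,V\big)^{1/2}\;:\;w_i\ge0,\ \sum_iw_i=d\Big\}.$$

Taking $w$ to be an indicator vector shows that every $d\times d$ minor of $V$ has absolute value at most $\operatorname{vol}V$.

Fix a maximizing $w$. Multiply $V$ on the right by an invertible matrix so that its rows $r_i$ satisfy $\sum_iw_ir_ir_i^{\mathsf T}=I_d$. Then

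$$|r_i|\le1\ \text{ for all } i,\qquad |r_i|=1\ \text{ if } w_i>0,\qquad w_i\le1 . \tag{2}$$

These are the optimality conditions of Kiefer and Wolfowitz [13]. To verify them, observe that the derivative of the log-determinant in $w_i$ is $|r_i|^2$. At a maximum, this derivative is constant on the support of $w$ and no larger elsewhere. The constant is $1$, since $\sum_iw_i|r_i|^2=d=\sum_iw_i$. Finally, $w_ir_ir_i^{\mathsf T}\preceq I_d$ gives $w_i\le1$.

**Lemma 12 (Volume Contraction).** *Let $\theta(s)$, $0\le s\le t$, be a trajectory in $U$ with $\theta_i(t)\le L+1$ for all $i$. Let $V(s)=Dg_s(\theta(0))\,V(0)$, where $V(0)$ is an $n\times d$ matrix of rank $d$. Then*

$$\operatorname{vol}V(t)\;\le\;\operatorname{vol}V(0)\cdot\exp\Big(2\varepsilon n(L+2)-\varepsilon\,(d-2\mu TL^2)\,t\Big).$$

*Proof.* We have $\dot V=HV$, where $H$ is the Jacobian of (1):

$$H_{ij}=-(1+\mu\delta_i)\,b'(\theta_i)\,\mathbf 1_{i=j}\;-\;\mu\,b(\theta_i)\,\partial_j\delta_i .$$

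**I. The instantaneous rate.** The function $\ln\operatorname{vol}V(s)$ is locally Lipschitz. Consider a time at which it is differentiable, and fix a maximizing $w$ at that time. The smooth function $\frac12\ln\det(V^{\mathsf T}\operatorname{diag}(w)V)$ touches it from below, so their derivatives agree.

Right multiplication by a constant invertible matrix does not change these derivatives. We may therefore assume the normalization in (2), and then

$$\frac{d}{ds}\ln\operatorname{vol}V=\sum_iw_i\sum_jH_{ij}\,\langle r_i,r_j\rangle .$$

Let $a^{(i)}\in\mathbb R^n$ have coordinates $a^{(i)}_j=\langle r_i,r_j\rangle$, and put $\alpha_i=\|a^{(i)}\|_\theta$. By the normalization and Lemma 9,

$$\sum_iw_i\alpha_i^2=\sum_j\delta_jp_j\sum_iw_i\langle r_i,r_j\rangle^2=\sum_j\delta_jp_j|r_j|^2\le T. \tag{3}$$

Lemma 9 also gives

$$|D_{a^{(i)}}\delta_i|\le\sqrt{\delta_i}\,\alpha_i\le\varepsilon\delta_i+\frac{\alpha_i^2}{4\varepsilon}.$$

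For each $i$ with $w_i>0$, it follows that

$$\sum_jH_{ij}\langle r_i,r_j\rangle\;\le\;\frac{\mu\alpha_i^2}{4\varepsilon}+\begin{cases}-\varepsilon,&\theta_i\le0,\\ \varepsilon\mu\delta_i,&\theta_i>0.\end{cases}$$

Let $P=\sum_ip_i$. A coordinate with $\theta_i>0$ has $p_i>1/2$. There are thus at most $2P$ such coordinates, and their values $\delta_i$ sum to at most $2T$. Using $w_i\le1$ and (3), we get

$$\frac{d}{ds}\ln\operatorname{vol}V\;\le\;-\varepsilon(d-2P)+2\varepsilon\mu T+\frac{\mu T}{4\varepsilon}. \tag{4}$$

**II. The time average of $P$.** Let $\Lambda=\sum_i\ln(1+e^{\theta_i})\ge0$. By (1) and Lemma 9,

$$\dot\Lambda=\sum_ip_i\dot\theta_i\ge P-\mu T .$$

The endpoint hypothesis gives $\Lambda(\theta(t))\le n(L+2)$. Hence

$$\int_0^tP\,ds\le\mu Tt+n(L+2).$$

**III. Integration.** Integrating (4) now yields

$$\ln\frac{\operatorname{vol}V(t)}{\operatorname{vol}V(0)}\le2\varepsilon n(L+2)-\varepsilon\Big(d-\mu T\Big(4+\frac{e^2L^2}{4}\Big)\Big)t .$$

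Since $L>6$, we have $4+e^2L^2/4\le2L^2$. ∎

### B.3 From Volume to Homology

We now prove Theorem 5. By Lemma 10(iii), it suffices to establish the following lemma.

**Lemma 13 (Vanishing).** *If $d>2\mu TL^2=300\,JTL^2$, then $\widetilde H_{d-1}(\Gamma;\mathbb Z)=0$.*

*Proof.* **I. A cubical model.** Define

$$K=\{u\in[0,1]^n:\operatorname{supp}u\in\Gamma\},\qquad B=\{u\in K:u_i=1\text{ for some }i\}.$$

The cells of $K$ outside $B$ are the open cubes $(0,1)^\gamma$, for $\gamma\in\Gamma$, with all other coordinates zero. Up to signs, the relative cellular chain complex is the augmented chain complex of $\Gamma$, shifted by one. So $H_d(K,B)\cong\widetilde H_{d-1}(\Gamma)$.

Let $K_j=B\cup\{u\in K:|\operatorname{supp}u|\le j\}$ be the relative $j$-skeleton. The map $H_d(K_d,B)\to H_d(K,B)$ is onto. We will show that it is zero.

Any continuous self-map of $[0,1]^n$ that acts coordinatewise and fixes $0$ and $1$ restricts to a self-map of $(K,B)$. Linear interpolation makes that restriction homotopic to the identity.

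**II. Transport by the flow.** For $t>0$, put $M=2L+1+\mu t$. Define

$$\iota(u)_i=-L+Mu_i,\qquad \rho(\theta)_i=\min\{1,\max\{0,\theta_i-L\}\}.$$

The map $\iota$ sends $K$ into $U$. Indeed, at $\iota(u)$ the random set $A$ lies in the face $\operatorname{supp}u$ with probability at least $1-ne^{-L}>1/2$.

The map $\rho$ sends $U$ into $K$. Indeed, $A$ contains $\{i:\theta_i>L\}$ with probability at least $1-ne^{-L}>1/2$. When $F(\theta)\le1/2$, that set must therefore be a face.

For $0\le s\le t$, let $h_s=\rho\circ g_s\circ\iota$. By Lemma 11, $h_s$ maps $K$ to $K$. If $u_i=1$, then coordinate $i$ of $g_s(\iota(u))$ is at least $L+1$, so $h_s$ also maps $B$ to $B$. The map $h_0$ acts coordinatewise and fixes $0$ and $1$. Thus $h_t$ is homotopic to the identity of $(K,B)$.

**III. The surviving part is small.** For each face $\gamma$ of size $d$, define the compact set

$$E_\gamma=\{u\in[0,1]^\gamma:\ g_t(\iota(u))_i\le L+1\text{ for all }i\}.$$

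On the cube $[0,1]^\gamma$, the derivative of $\iota$ has volume $M^d$.

Let $I$ be any set of $d$ coordinates. Apply Lemma 12 and the change-of-variables inequality. The projection of $g_t(\iota(E_\gamma))$ to $\mathbb R^I$ has Lebesgue measure at most

$$(2L+1+\mu t)^d\,\exp\Big(2\varepsilon n(L+2)-\varepsilon(d-2\mu TL^2)\,t\Big).$$

This tends to zero as $t\to\infty$. Fix $t$ so large that these measures, summed over all $\gamma$ and $I$, total less than $1$.

**IV. Pushing into the skeleton.** This step is an elementary form of the Federer–Fleming deformation [9].

By Step III, a uniformly random $c\in(0,1)^n$ has the following property with positive probability: every point $\theta$ of $\bigcup_\gamma g_t(\iota(E_\gamma))$ satisfies $\theta_i=L+c_i$ for fewer than $d$ indices $i$. Fix such a $c$.

By compactness, there is $\eta>0$ such that every such point satisfies $|\theta_i-L-c_i|\le\eta$ for fewer than $d$ indices. We may assume $[c_i-\eta,c_i+\eta]\subset(0,1)$.

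Let $q$ act on coordinate $i$ by sending $[0,c_i-\eta]$ to $0$, sending $[c_i+\eta,1]$ to $1$, and interpolating linearly. We claim that $q\circ h_t$ maps $K_d$ into $K_{d-1}$, apart possibly from faces of size less than $d$ that lie in no face of size $d$. There are two cases for $u$ in a cube $[0,1]^\gamma$ with $|\gamma|=d$:

- If $u\notin E_\gamma$, then $h_t(u)\in B$.
- If $u\in E_\gamma$, then $q(h_t(u))$ has fewer than $d$ coordinates strictly between $0$ and $1$. So it lies in $K_{d-1}$.

Every class in $H_d(K,B)$ is represented by a relative cycle supported on these $d$-cubes, so the exceptional faces play no role. The map $q\circ h_t$ sends that cycle into $K_{d-1}$, and $H_d(K_{d-1},B)=0$. Since $q\circ h_t$ is homotopic to the identity of $(K,B)$, the class is zero. ∎

## Appendix C. From Trees to Protocols

Let $\Gamma$ have a hole, let $T=\operatorname{rel}(\Gamma)$, and let $\mathcal A$ be either $\Gamma$ or its family of nonfaces. A *search* is a deterministic decision tree with some leaves marked *success*, such that only members of $\mathcal A$ reach those leaves. Its *charge* is one plus its number of releases.

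**Lemma 14 (One Distribution for All Searches).** *There is a distribution on $\mathcal A$ under which every search satisfies*

$$\Pr(\text{success})\le\frac3T\,\mathbb E[\text{charge}].$$

*Proof.* Suppose not. By the minimax theorem, some random search satisfies

$$\Pr(\text{success}\mid A)>\frac3T\,\mathbb E[\text{charge}\mid A]\qquad\text{for every }A\in\mathcal A.$$

Repeat this search independently until it succeeds. On $A\in\mathcal A$, the expected total charge is $\mathbb E[\text{charge}\mid A]/\Pr(\text{success}\mid A)$. The maximum of these ratios is some $a<T/3$.

Pay the initial unit at the start of each run, and abort as soon as the total charge exceeds $3a$. Declare $A\in\mathcal A$ exactly when a run succeeds first.

This procedure never errs outside $\mathcal A$. Inside $\mathcal A$, it errs with probability at most $1/3$, by Markov's inequality. Its total charge is at most $3a+1$, so it receives at most $3a<T$ releases. That contradicts the definition of $T$. ∎

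In particular, under this distribution a search with at most $t\ge1$ releases succeeds with probability at most $6t/T$. In the next two proofs we may assume that the observer is deterministic, by averaging over his coins.

*Proof of Corollary 6.* Take $\mathcal A=\Gamma=\Phi_R$ and fix an order on $Y$. Draw $A$ as in Lemma 14, and let the subject $x$ be a fixed member of $\psi_R(A)$. When $v\ne x$ is accused, she releases the first attribute of $A\setminus Y_v$. If there is none, she releases any attribute of $Y_x\setminus Y_v$.

An observer's first $t$ accusations define a search. For each accusation $v$, scan $Y\setminus Y_v$ in order until a member of $A$ appears, and give that attribute to the observer. If none appears, then $A\subseteq Y_v$, and the search succeeds.

This search receives at most $t$ releases. It agrees with the interrogation until it succeeds, and it has succeeded by the time $x$ is accused. So the subject is caught with probability at most $6t/\operatorname{rel}(\Phi_R)$. Apply Theorem 5. ∎

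*Proof of Corollary 7.* Let $\Gamma$ consist of the subsets of $Y_x$ that do not identify $x$. It is the attribute complex of $R$ restricted to $(X\setminus\{x\})\times Y_x$. The other Dowker complex of that restriction is $\operatorname{Lk}(\Psi_R,x)$. The two are homotopy equivalent by Dowker's theorem [7, 8], so $\Gamma$ has a $k$-dimensional hole.

Apply Lemma 14 with $\mathcal A$ the nonfaces of $\Gamma$. An observer stopped after $t$ releases is a search, which succeeds when the released attributes identify $x$. Apply Theorem 5. ∎

## Appendix D. Descending through Links

Call $\gamma\in\Phi_R$ *$j$-deep* if, for some $W\subseteq Y\setminus\gamma$, the complex

$$\Sigma=\{\tau\subseteq W:\gamma\cup\tau\in\Phi_R\}$$

has nonzero reduced homology in dimension $j-1$. A $k$-dimensional hole in $\Phi_R$ makes $\emptyset$ $(k+1)$-deep. The next lemma is the standard argument about vertex-minimal cycles; compare [5].

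**Lemma 15 (Descent).** *Suppose $\gamma$ is $j$-deep with $j\ge1$, and choose $W$ minimal. Then $\gamma\cup W\notin\Phi_R$. Moreover, for every $y\in W$, the set $\gamma\cup\{y\}$ is a $(j-1)$-deep face and $\gamma$ does not imply $y$.*

*Proof.* The complex $\Sigma$ is neither a simplex nor a cone. Hence $\gamma\cup W$ is not a face, and $\gamma$ implies no $y\in W$.

By minimality, each $y\in W$ is a vertex of $\Sigma$ whose deletion has no homology in dimension $j-1$. The Mayer–Vietoris sequence for the star and deletion of $y$ then embeds $\widetilde H_{j-1}(\Sigma)$ in $\widetilde H_{j-2}(\operatorname{Lk}(\Sigma,y))$. ∎

*Proof of Lemma 1.* We show by induction that every $j$-deep face $\gamma$ admits a protocol on $\psi_R(\gamma)$ with $j$ further informative releases, such that all posteriors are at most $1/(j+1-i)$ after $i$ of them. For $j=0$, take any one individual in $\psi_R(\gamma)$.

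For $j\ge1$, choose $W$ as in Lemma 15. For $y\in W$, let $\pi_y$ be the prior of the protocol for $\gamma\cup\{y\}$. Its values are at most $1/j$. We will draw $y$ at random, draw the subject from $\pi_y$, release $y$, and continue with that protocol. It remains to find a mixture of the $\pi_y$ whose values are at most $1/(j+1)$.

Let $w$ be a probability vector on $X$ with largest entry $w_v$. Since $\gamma\cup W$ is not a face, some $y\in W$ has $\pi_y(v)=0$. For this $y$,

$$\langle w,\pi_y\rangle\le\min\Big\{w_v,\frac{1-w_v}{j}\Big\}\le\frac1{j+1}.$$

The minimax theorem supplies the mixture. ∎

*Proof of Lemma 3.* Let $m=m(\Phi_R)$. We give two protocols and may assume that the observer is deterministic. Where a rule below prescribes no answer, the subject gives any legal one.

**I.** Fix an ordered minimal nonface $N$ of size $m$. Choose $y\in N$ uniformly, and choose a subject having $N\setminus\{y\}$. She releases the first member of that set which the accused lacks.

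For $v\in X$, let $y_v$ be the first member of $N\setminus Y_v$. Unless $y=y_v$, the accusation $v$ is wrong and its answer is $y_v$. The interrogation thus follows a fixed script until some accused $v$ has $y_v=y$. The subject is caught within $t$ rounds with probability at most $t/m$, so the expected number of accusations is at least $m/2$.

**II.** Build $y_1,\dots,y_{k+1}$ successively. Given $\gamma=\{y_1,\dots,y_{i-1}\}$, choose $W$ as in Lemma 15. Take a minimal $N_i\subseteq W$ with $\gamma\cup N_i\notin\Phi_R$, and draw $y_i$ uniformly from $N_i$. Any minimal nonface inside $\gamma\cup N_i$ contains $N_i$, so $|N_i|\le m$.

Choose a subject having all the $y_i$. She releases the first $y_i$ that the accused lacks.

Consider the first round in which the accused has $y_1,\dots,y_{i-1}$. This occurs no later than capture, and the play up to that accusation depends only on those attributes. The accused lacks some member of $N_i$, so the answer is $y_i$ with conditional probability at least $1/m$. The expected number of accusations is therefore at least $(k+1)/m$.

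Finally, $\max\{m/2,(k+1)/m\}\ge\sqrt{(k+1)/2}$. ∎

## Appendix E. Sums and Products

Let $R$ and $R'$ have disjoint nonempty attribute sets $Y$ and $Y'$. We form two relations with attribute set $Y\cup Y'$:

- In the *product* $R\times R'$, an individual is a pair $(x,x')$ and has the attributes of both members.
- In the *sum* $R\oplus R'$, an individual comes from one of the two relations. She keeps her attributes there and gains every attribute of the other.

Suppose $\Phi_R\simeq\mathbb S^{d-1}$ and $\Phi_{R'}\simeq\mathbb S^{d'-1}$. The complex of the product is the join $\Phi_R*\Phi_{R'}$. The complex of the sum is a union of two cones whose intersection is that join. Hence

$$\Phi_{R\times R'}\simeq\mathbb S^{d+d'-1},\qquad\Phi_{R\oplus R'}\simeq\mathbb S^{d+d'}. \tag{5}$$

Both operations preserve the property that every individual is uniquely identifiable and lacks some attribute.

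*Proof of Theorem 8(a).* Let $R_0$ be the relation for one bit. Let $R_{h+1}$ be the product of $256$ copies of the sum of $8$ copies of $R_h$. Then $R_h$ has $2\cdot2048^h$ attributes. By (5), $\Phi_{R_h}\simeq\mathbb S^{d_h-1}$, where

$$d_0=1,\qquad d_{h+1}=256(8d_h+7),\qquad\text{so}\quad d_h\ge2048^h.$$

Put $t_h=2\cdot1536^h$, which is at most $2d_h^{0.97}$. We construct an observer for $R_h$ with the following property. For every subject, with probability at least $19/20$ his coins are *good*, meaning that he catches her within $t_h$ accusations however she answers. For $h=0$, he accuses both individuals.

*The sum.* Put the $8$ summands in random order and cycle through them. At each visit, run a fresh copy of the observer for $R_h$ for $t_h$ accusations. Every answer lies in the summand being visited, because the accused has all other attributes. If the answers are inconsistent within that summand, continue arbitrarily.

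Whatever the answers, the number of accusations is at most $t_h(Q+8G)$. Here $Q$ is the position of the subject's summand, and $G$ counts visits to it before the first visit with good coins.

The variable $Q$ is uniform on $\{1,\dots,8\}$. Independently, $G$ is dominated by a geometric variable $G'$ with $\Pr(G'\ge j)=20^{-j}$. The variable $Q+8G'$ has mean $9/2+8/19$ and variance $21/4+1280/361<9$.

*The product.* Run $256$ independent observers for the sum, and accuse the tuple of their current suspects. Each answer refutes the suspect in one factor, and only that factor's observer advances. The total number of accusations is at most the sum of the separate bounds.

After division by $t_h$, that sum is dominated by a variable with mean below $1260$ and variance below $2304$. By Chebyshev's inequality, it exceeds $1536$ with probability at most $2304/276^2<1/20$. This completes the induction. ∎

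*Proof of Theorem 8(b).* Let $S_0$ have one individual and one attribute, which she lacks. Define

$$S_{h+1}=(S_h\oplus S_h)\times(S_h\oplus S_h).$$

Then $S_h$ has $n=4^h$ attributes. By (5), its complex is homotopy equivalent to $\mathbb S^k$, where $k+1=\frac23(4^h-1)$.

For $h\ge1$, add an individual $x$ with all $n$ attributes. By Dowker's theorem, her link is also homotopy equivalent to $\mathbb S^k$.

A set identifies $x$ exactly when it is a nonface of $\Phi_{S_h}$. That condition is the formula obtained by iterating $(f_1\wedge f_2)\vee(f_3\wedge f_4)$ on disjoint variables. A zero-error randomized tree evaluates this formula with $O(n^\beta)$ expected queries on every input, where $\beta=\log_2\frac{1+\sqrt{33}}4<0.754$ [18, 17].

Because the tree never errs, its positive answers on an identifying set $A$ already form an identifying set. ∎
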